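\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\erf}{erf}

\title{Where the parallel dynamics of the exponential Hopfield model ends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exponential Hopfield model with $N$ binary neurons is usually judged by the effect of one noiseless parallel update. We determine what happens when the update is repeated. We take $e^{\alpha N+o(N)}$ independent uniform patterns with $0<\alpha<\ln2$, a fixed scale $\cC>0$ in the exponent of the cost function, and an initial state independent of the patterns. As $N\to\infty$, two explicit loads $\alpha_1<\alpha_2$ separate three regimes, each holding with probability tending to one. For $\alpha<\alpha_1$ the network ends in a stored pattern or in a cycle of period two, and neither outcome has vanishing probability. For $\alpha_1\le\alpha<\alpha_2$ it ends in a stored pattern. In both cases the number of steps is bounded in probability. For $\alpha>\alpha_2$ it wanders for $N^{\coth^2\cC+o(1)}$ steps and stops in a spurious fixed point. The rescaled duration is asymptotically exponential, and we find its scale with the exact constant. The same transient occurs if the network starts on a stored pattern at the critical load, where one update produces a finite fraction of errors.
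\end{abstract}

\section{Introduction}

The Hopfield network \cite{Hopfield} stores a number of random patterns proportional to the number $N$ of its neurons \cite{AGS}. Many-body interactions raise this number to a power of $N$ \cite{KH}, and exponential interactions make it exponential, for binary neurons \cite{Demircigil} as well as real ones \cite{Ramsauer,LM}. Albanese, Alessandrelli, Barra and Sollich \cite{AABS} studied the binary model by a signal-to-noise analysis and arrived at a capacity of about $(2/(1+e^{-4}))^N$. Their Algorithm~1 flips, simultaneously, all the neurons whose individual flip would lower the cost. They compute the effect of one such step, and their equilibrium argument takes the later iterates to become stationary.

This raises the question of where the algorithm actually goes. Simultaneous flips can raise the cost, so convergence is not guaranteed. For symmetric pairwise couplings every parallel orbit ends with period one or two \cite{GO}, but that theorem relies on the quadratic form of the cost. The convergence result of Chiueh and Goodman \cite{CG} concerns a different exponential rule, in which a neuron contributes to its own field. The analyses in \cite{Demircigil,AABS} and in the multilayer extension \cite{ABLL} treat one update from a pattern or a corrupted copy of it. Gayrard \cite{Gayrard} constructs spurious local minima, and Mimura et al.\ \cite{Mimura} study parallel dynamics for polynomial interactions by generating functionals. We know of no earlier result identifying the attractor of a typical orbit in the exponential model, or the time needed to reach it.

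We determine both, for independent uniform patterns and a start independent of them, at every exponential load $\alpha\in(0,\ln2)$ except one. The answer is not monotone in the load. For the cost function of \cite{AABS}, the probability of ending in some stored pattern tends to one when the number of patterns lies between about $1.388^N$ and $1.828^N$. Below this window, a tie between the nearest patterns can lock the network into a two-cycle. Inside it, the more distant patterns are numerous enough to break such ties (Sec.~\ref{sec:low}). Above it, the network jumps across the hypercube for about $N^{1.724}$ steps and stops at a macroscopic distance from every pattern (Sec.~\ref{sec:high}). Finally we start the network on a pattern, at the critical load of order $(2/(1+e^{-4}))^N\approx1.964^N$. The one-step magnetization predicted in \cite{AABS} turns out to be the mean of a nondegenerate random variable, and further updates erase the pattern (Sec.~\ref{sec:critical}).

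The ends of the window are familiar in another role. They are the points at which the law of large numbers and the central limit theorem set in for sums of random exponentials. This was established for the Random Energy Model and its relatives in \cite{BKL,BBM}, and for high-dimensional kernel estimators by Biroli and M\'ezard \cite{BM}. The link between that model and associative memory is developed in \cite{LM}. These results describe the cost at one prescribed configuration. Here we must follow configurations that are selected by the patterns themselves.

\section{Exponential Hopfield model: iterating the parallel update}

Let $\xi^1,\dots,\xi^P$ be independent and uniform on $\{-1,1\}^N$. Write $d$ for the Hamming distance, $m(x,z)=1-2d(x,z)/N$ for the overlap, and $x^S$ for the configuration $x$ with the neurons in $S$ flipped, with $x^i=x^{\{i\}}$. For fixed $\cC>0$ the cost function is
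\begin{equation}
\mathcal H_N(x)=-N\sum_{\mu=1}^Pe^{N\cC(m(x,\xi^\mu)-1)}=-NF(x),\qquad
F(x)=\sum_{\mu=1}^P\rho^{\,d(x,\xi^\mu)},\qquad \rho=e^{-2\cC}.
\end{equation}
The main case in \cite{AABS} is $\cC=1$. The noiseless parallel dynamics is
\begin{equation}
\sigma^{(n+1)}=T(\sigma^{(n)}),\qquad T(x)=x^{S(x)},\qquad S(x)=\{i:F(x^i)>F(x)\}.
\end{equation}
Let $\tau$ be the first $n$ for which $\sigma^{(n)}$ is a periodic point of $T$. We call its cycle the \emph{attractor}.

Throughout, $N^{-1}\ln P\to\alpha\in(0,\ln2)$. With $H$ the binary entropy in natural units, define $\delta\in(0,\frac12)$ and the two critical loads by
\begin{equation}
\alpha=\ln2-H(\delta),\qquad
\alpha_1=\ln2-H\Big(\frac1{1+e^{2\cC}}\Big),\qquad
\alpha_2=\ln2-H\Big(\frac1{1+e^{4\cC}}\Big).
\end{equation}
To leading order, $\delta N$ is the distance from a given configuration to the nearest pattern. Put $t=\tanh\cC$, $\theta=t^{-2}$, $\omega=(\theta+1)/2$ and
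\begin{gather}
\tau_N=\frac{N^\theta}{\mathcal A\,t\,(4\pi\ln N)^{(\theta-1)/2}},\\
\mathcal A=\Gamma(\theta+1)+\theta\omega\iint_{0<z<\lambda}(z\lambda)^{\omega-1}
\exp\big[-z-\lambda+\omega(e^{-z}-e^{-\lambda})\big]\,dz\,d\lambda.\label{eq:A}
\end{gather}
We write w.h.p.\ for ``with probability tending to one as $N\to\infty$''.

\begin{theorem}\label{thm:main}
Let $\sigma^{(0)}$ be independent of the patterns.
\begin{enumerate}
\item[(i)] If $0<\alpha<\alpha_1$, then $\tau$ is bounded in probability, and w.h.p.\ the attractor is a stored pattern or a cycle of period two. The probabilities of both outcomes stay bounded away from zero.
\item[(ii)] If $\alpha_1\le\alpha<\alpha_2$, then $\tau$ is bounded in probability, and w.h.p.\ the attractor is a stored pattern.
\item[(iii)] If $\alpha_2<\alpha<\ln2$, then $\PP(\tau>u\,\tau_N)\to e^{-u}$ for every $u>0$, and w.h.p.\ the attractor is a fixed point. For every $\eps>0$, w.h.p.\ the whole orbit stays at distance at least $(\delta-\eps)N$ from every pattern.
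\end{enumerate}
\end{theorem}

We may take $\sigma^{(0)}$ deterministic. The letter $c$ denotes positive constants that do not depend on $N$ and may change between occurrences. We use two standard inequalities.
\begin{description}
\item[Hoeffding bound \cite{JP,DR}.] Let $A_1,\dots,A_r$ be independent uniform subsets of $\{1,\dots,N\}$ of prescribed sizes. Let $f_i\in\{0,1\}$ be a nondecreasing function of $(\mathbf 1_{i\in A_1},\dots,\mathbf 1_{i\in A_r})$. Then the $f_i$ are negatively associated, and $\PP(|\sum_{i\in U}(f_i-\EE f_i)|\ge z)\le2e^{-2z^2/N}$ for every fixed $U$.
\item[Littlewood--Offord bound \cite{Erdos}.] A linear combination of $r$ independent fair bits, with coefficients of modulus at least one, lies in a given interval of length $z\ge1$ with probability $O(z/\sqrt r)$.
\end{description}

\subsection{Patterns and two-cycles as attractors}\label{sec:low}

Assume $\alpha<\alpha_2$. We show that each update is decided by the patterns in a ball around the current state. Either some of them capture the network, or it moves to a place where the experiment starts afresh.

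Set $b=(1-\delta)/\delta>1$ and $p=\rho/(1+\rho)<\frac12$. Then $\alpha<\alpha_2$ means $b\rho^2<1$, and $\alpha<\alpha_1$ means $b\rho<1$. Let $D$ be the least integer with $P2^{-N}\binom ND\ge1$, so that $D/N\to\delta$. Put
\[
\lambda_k=P2^{-N}\binom N{D+k},\qquad m_*=1-\frac{2D}N,\qquad \ell=\lceil\ln^2N\rceil,\qquad J=N^{1/4}.
\]
The ratio $\lambda_{k+1}/\lambda_k$ decreases in $k$ and tends to $b$ uniformly for $|k|\le J$. Hence
\begin{equation}\label{eq:lambda}
1\le\lambda_0\le b+o(1),\qquad \lambda_k\le\lambda_0(b+o(1))^k\ \text{ for all }k,\ \text{ with equality for }|k|\le J.
\end{equation}

Fix a configuration $x$, and let $B(x)$ be the ball of radius $D+\ell$ around it. Pattern $\mu$ disagrees with $x$ on a set $A_\mu$, with indicator $\chi^\mu_i$. Its \emph{level} is $k_\mu=|A_\mu|-D$ and its \emph{weight} is $w_\mu=\rho^{k_\mu}$. Directly from the definition of $F$,
\begin{equation}\label{eq:gain}
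\Delta_i:=\frac{F(x^i)-F(x)}{(\rho^{-1}-\rho)\rho^D}
=\sum_\mu w_\mu(\chi_i^\mu-p)
=p\sum_\mu\rho^{\,k_\mu-\chi_i^\mu}(2\chi_i^\mu-1).
\end{equation}
Call $k_\mu-\chi^\mu_i$ the \emph{cavity level}. Let $g_i$ be the sum of the terms of cavity level below $\ell$, and let $T_0(x)$ be $x$ flipped on $\{i:g_i>0\}$. This truncated update depends only on the patterns in $B(x)$.

\begin{lemma}\label{lem:trunc}
For fixed $x$, w.h.p.\ $B(x)$ contains at most $e^{O(\ell)}$ patterns, none of level below $-\ell$, and for all $i$
\[
e^{-\ell}\le|g_i|\le e^{O(\ell)},\qquad|\Delta_i-g_i|\le|g_i|/2.
\]
\end{lemma}

\begin{proof}
The claims on $B(x)$ follow from \eqref{eq:lambda} and Markov's inequality, and they give the upper bound on $|g_i|$. The signs $2\chi_i^\mu-1$ are fair and independent of the cavity levels. The mean number of patterns of cavity level $k$ is at most $2\lambda_k$, and is at least $\lambda_k$ for $k\le\ell$. Thus
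\[
\EE(\Delta_i-g_i)^2\le2\sum_{k\ge\ell}\lambda_k\rho^{2k}\le e^{-c\ell},
\]
and w.h.p.\ $|\Delta_i-g_i|\le e^{-c\ell/4}$ for all $i$. Now take $k=\lceil\ln^{3/2}N\rceil$. With probability $1-o(1/N)$, at least $e^{ck}$ patterns have cavity level $k$. The Littlewood--Offord bound, applied to their signs, gives $\PP(|g_i|<\rho^k)=o(1/N)$. Since $\rho^k=e^{-o(\ell)}$, the remaining claims follow.
\end{proof}

Call $z$ \emph{remote} from $x$ if $D+J<d(x,z)\le N-D+N^{3/4}$. This implies $|m(x,z)|\le m_*+o(1)$. The next lemma, proved in Sec.~\ref{app:step}, describes one step.

\begin{lemma}\label{lem:step}
Fix $x$ and a set $\mathcal O$ of at most $e^{\ell^2}$ configurations, and let $y=T_0(x)$. For every $\eps>0$ there is $c>0$, independent of $x$ and $\mathcal O$, such that for large $N$ the following hold on an event of probability at least $1-\eps$.
\begin{enumerate}
\item[(a)] $|m(y,z)|\le(1-c)|m(x,z)|+N^{-1/4}$ for every $z\in\mathcal O$.
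\item[(b)] One of two cases occurs. \emph{Escape:} all patterns in $B(x)$ are remote from $y$. \emph{Capture:} a set $\cK$ of them, with $1\le|\cK|<1/p$, lies at a common distance $d'\le D-J$ from $y$, and the others are at distance at least $d'+J$.
\item[(c)] If $|\cK|\ge2$, then $\alpha<\alpha_1$. In that case let $A_\cap$ and $A_\cup$ be the intersection and the union of the $A_\mu$, $\mu\in\cK$. Then $y$ differs from $x$ throughout $A_\cup$, and the points $y_1=x^{A_\cap}$ and $y_2=x^{A_\cup}$ are distinct. Each of them is equidistant from the patterns of $\cK$, at distance at most $D-J$. Each satisfies (a) in place of $y$, also when $z$ is a pattern in $B(x)$ outside $\cK$.
\end{enumerate}
There is $c_0>0$, independent of $\eps$, such that this event occurs together with a capture with $|\cK|=1$ with probability at least $c_0-\eps$. If $\alpha<\alpha_1$, the same holds for $|\cK|=2$.
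\end{lemma}

To iterate, we need the patterns not yet seen to look like a new sample.

\begin{lemma}\label{lem:fresh}
Fix $n$ and points $x_0,\dots,x_{n-1},x$ with $d(x,x_j)\ge cN$. Let $R=\bigcup_jB(x_j)$ and $P-e^{\ell^2}\le P'\le P$. One can couple $P'$ independent uniform points of $R^c$ with $P$ independent uniform points of the cube so that w.h.p.\ the samples differ by at most $3e^{\ell^2}$ points, all farther than $D+J$ from $x$.
\end{lemma}

\begin{proof}
From one infinite uniform sequence, take the first $P'$ terms outside $R$ and the first $P$ terms, respectively. W.h.p.\ at most $e^{\ell^2}$ of the first $2P$ terms lie in $R$. The samples then differ only in those terms and in terms with index within $e^{\ell^2}$ of $P$. The latter w.h.p.\ avoid the ball of radius $D+J$ around $x$, whose relative volume is exponentially small.

W.h.p.\ each of the terms in $B(x_j)$ has distance $r\in[D-\ell,D+\ell]$ from $x_j$. Given $r$, its mean distance from $x$ is $r+d(x,x_j)(1-2r/N)\ge D+cN$. The Hoeffding bound and a union bound finish the proof.
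\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
Let $x_0=\sigma^{(0)}$ and $x_{n+1}=T_0(x_n)$. At time $n$, reveal the labels and positions of the patterns in $R_n=\bigcup_{j<n}B(x_j)$. They determine $x_n$, and given them the hidden patterns are independent and uniform on $R_n^c$. Call time $n$ \emph{fresh} if at most $e^{O(\ell)}$ patterns are revealed, all of them are remote from $x_n$, and $d(x_n,x_j)\ge cN$ for $j<n$. Time $0$ is fresh. Only boundedly many times will be considered.

Suppose $n$ is fresh. By Lemma~\ref{lem:fresh}, w.h.p.\ the patterns differ from a new sample by at most $4e^{\ell^2}$ points, all of level above $J$ with respect to $x_n$. These points leave $g_i$ unchanged and alter $\Delta_i$ by at most $4e^{\ell^2}\rho^J=o(e^{-\ell})$. By Lemma~\ref{lem:trunc}, w.h.p.\ $T(x_n)=x_{n+1}$.

Apply Lemma~\ref{lem:step} to the new sample, with $\mathcal O$ consisting of $x_0,\dots,x_n$ and the revealed patterns. By (a), the point $y=x_{n+1}$ is at distance at least $cN$ from $x_0,\dots,x_n$. Its overlaps with the previously revealed patterns have modulus at most $(1-c)m_*+o(1)$. In the case of an escape, time $n+1$ is therefore fresh.

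Consider a capture. Let $z$ be one of $y,\xi^\mu$ if $\cK=\{\mu\}$, and one of $y,y_1,y_2$ otherwise. Then $z$ is known at time $n+1$ and is at distance at least $cN$ from $x_0,\dots,x_n$. Seen from $z$, the patterns of $\cK$ have a common weight $w\ge\rho^{-J}$. Every other revealed pattern has weight at most $\rho^Jw$; for $z=\xi^\mu$ this follows from the triangle inequality. By Lemmas~\ref{lem:fresh} and~\ref{lem:trunc}, w.h.p.\ the contribution of the hidden patterns to \eqref{eq:gain} at $z$ has modulus at most $e^{O(\ell)}$. Hence, at $z$ and uniformly in $i$,
\[
\Delta_i=w\Big(\sum_{\mu\in\cK}\chi_i^\mu-p|\cK|+o(1)\Big).
\]
Since $0<p|\cK|<1$, a neuron flips exactly when some pattern of $\cK$ disagrees with it. If $\cK=\{\mu\}$, this gives $T(y)=\xi^\mu=T(\xi^\mu)$. If $|\cK|\ge2$, the neurons in $A_\cup\setminus A_\cap$ flip at every step, and the others take the common value of the patterns of $\cK$. Thus $T(y)=y_1$, $T(y_1)=y_2$ and $T(y_2)=y_1$.

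Apply this at the first $n$ times, let $N\to\infty$, and then let $\eps\to0$. The probability that none of these steps is such a capture has upper limit at most $(1-c_0)^n$. In particular $\limsup\PP(\tau>n+1)\le(1-c_0)^n$. Letting $n\to\infty$ identifies the attractor, and part (c) excludes two-cycles for $\alpha\ge\alpha_1$. For $\alpha<\alpha_1$, the first step alone gives each outcome probability at least $c_0-o(1)$.
\end{proof}

\subsection{Spurious states as attractors}\label{sec:high}

Assume now $\alpha_2<\alpha<\ln2$. We first replace $F$ by a Gaussian field along the entire orbit. Set
\[
v^2=P\Big(\frac{1+\rho^2}2\Big)^N,\qquad
X_\mu(x)=\frac{\rho^{\,d(x,\xi^\mu)}-((1+\rho)/2)^N}{v},\qquad
\hat F=\sum_\mu X_\mu,\qquad \kappa=\frac{2\rho}{1+\rho^2}.
\]
The fields $F$ and $\hat F$ generate the same dynamics. Factorizing over the neurons gives
\[
\EE\hat F(x)\hat F(z)=\kappa^{d(x,z)}-((1+\kappa)/2)^N.
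\]
Let $G$ be the centered Gaussian field with covariance $\kappa^{d(x,z)}$.

A \emph{strategy} queries a field $f$ at points $x_1,\dots,x_n$, each a function of the previous answers. The answers are $a_j=f(x_j)+\eta\zeta_j$, with independent standard normal $\zeta_j$, and they form the \emph{transcript}. The noise is a device of the proof and will be removed. The next lemma combines Lindeberg's replacement method (see \cite{Chatterjee}) with a pointwise lower bound on transcript probabilities, an idea familiar from cryptography \cite{Patarin}.

\begin{lemma}\label{lem:lindeberg}
Let $n=e^{o(N)}$ and $\eta=e^{-o(N)}\le1$. For every strategy, the transcripts of $\hat F$ and $G$ are at total variation distance $o(1)$. For every $\eps>0$, w.h.p.\ no query to $\hat F$ lies within distance $(\delta-\eps)N$ of a pattern.
\end{lemma}

\begin{proof}
For $0<r\le1$ we have $P\,\EE|X_1(x)|^{2+r}\le8Pv^{-2-r}((1+\rho^{2+r})/2)^N$. The exponential rate of the right side vanishes at $r=0$, and its derivative there is $-(\alpha-\alpha_2)/2$. We can thus fix $r$ so that
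\begin{equation}\label{eq:lyap}
P\,\EE|X_1(x)|^{2+r}\le e^{-cN}.
\end{equation}
Let $p_f$ be the density of the transcript of a deterministic field $f$. For another deterministic field $h$,
\begin{equation}\label{eq:lr}
p_{f+h}/p_f=e^{\langle\zeta,u\rangle-|u|^2/2},\qquad
\zeta_j=(a_j-f(x_j))/\eta,\quad u_j=h(x_j)/\eta.
\end{equation}
Put $Q(u)=1+\langle\zeta,u\rangle+\frac12(\langle\zeta,u\rangle^2-|u|^2)$. Then
\[
e^{\langle\zeta,u\rangle-|u|^2/2}\ge Q(u)-(1+|\zeta|)^3|u|^{2+r}.
\]
For $|u|\le1$ this follows from $e^z\ge1+z+z^2/2+z^3/6$, and for $|u|>1$ the right side is negative. Under $p_f$ the vector $\zeta$ is standard normal and $u_j$ is determined by $\zeta_1,\dots,\zeta_{j-1}$. Therefore $\int p_fQ(u)=1$.

Now let $h$ be either $X_\mu$ or a centered Gaussian field with the same covariance, and average over $h$ with the transcript held fixed. The queries are then fixed too. So $\EE Q(u)$ is the same in the two cases, and in both
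\[
\EE|u|^{2+r}\le E:=2n^{3/2}\eta^{-3}\,\EE|X_1(x)|^{2+r}.
\]
The two averaged densities have the common lower bound $p_f[\EE Q(u)-(1+|\zeta|)^3E]$, whose integral is $1-O(n^{3/2}E)$. Their total variation distance is thus $O(n^{3/2}E)$, uniformly in $f$.

Replace the $P$ summands of $\hat F$ one at a time, taking $f$ to be the sum of the others. By \eqref{eq:lyap} the total error is $o(1)$. To obtain $G$, we must still add an independent Gaussian constant of variance $((1+\kappa)/2)^N$. By \eqref{eq:lr}, this has a cost in relative entropy of at most $n\eta^{-2}((1+\kappa)/2)^N=o(1)$.

For the second claim we may take $\eps$ small. We have
\[
\tfrac2N\ln(\rho^{\delta N}/v)\to H(\delta)+2\delta\ln\rho-\ln(1+\rho^2)<0,
\]
since this function of $\delta$ attains its maximum $0$ only at $\rho^2/(1+\rho^2)$. Hence $|X_\mu(x)|\le e^{-cN}$ whenever $d(x,\xi^\mu)>(\delta-\eps)N$.

W.h.p.\ the noise vector has norm at most $N\sqrt n$. Suppose its first $j-1$ entries obey this bound, and that $x_j$ is the first query within $(\delta-\eps)N$ of $\xi^\mu$. By \eqref{eq:lr}, the density of the first $j-1$ answers is then at most twice their density under $\hat F-X_\mu$. Under that field, $x_j$ is independent of $\xi^\mu$. Summing over $j$ and $\mu$ bounds the probability by $2nP2^{-N}e^{NH(\delta-\eps)}=o(1)$.
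\end{proof}

\begin{remark}
Since the strategy is arbitrary, the failure above $\alpha_2$ is shared by every procedure that reads $e^{o(N)}$ values of $\hat F$ with Gaussian errors of size $e^{-o(N)}$.
\end{remark}

We now run the dynamics in $G$. Put $s=\sqrt{1-\kappa^2}$, so that $st=1-\kappa$, and let $Z_j(x)=(G(x^j)-\kappa G(x))/s$. Then
\begin{equation}\label{eq:cov}
\EE Z_j(x)G(z)=\begin{cases}0&\text{if }z_j=x_j,\\ s\,\kappa^{d(x^j,z)}&\text{if }z_j\ne x_j.\end{cases}
\end{equation}
In particular $G(x),Z_1(x),\dots,Z_N(x)$ are independent standard normals, and neuron $j$ flips if and only if $Z_j(x)>tG(x)$. Let $\bar\Phi$ be the normal tail function. Given $G(x)$, the number of flips is binomial with mean $\Lambda(x)=N\bar\Phi(tG(x))$. From $\bar\Phi(z)\sim e^{-z^2/2}/(z\sqrt{2\pi})$ we get
\begin{equation}\label{eq:psi}
\psi(u):=\PP(\Lambda(x)\le Nu)=\bar\Phi\big(\bar\Phi^{-1}(u)/t\big)\sim t\,u^\theta\big(4\pi\ln(1/u)\big)^{(\theta-1)/2}\qquad(u\to0).
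\end{equation}
Put $\varpi_N=\psi(1/N)$, so that $\mathcal A\varpi_N\tau_N\to1$.

Let $K_N=\lfloor\sqrt{\ln N}\rfloor$, and let $S_0,S_1,\dots$ be the sets flipped along the orbit $x_0,x_1,\dots$ of a point $x_0$. The \emph{excursion} from $x_0$ is of one of four types.
\begin{itemize}
\item A \emph{jump} has $|S_0|>\ell$. It ends at $x_1$.
\item In an \emph{absorption}, $S_0,\dots,S_{k-1}$ are distinct singletons for some $0\le k\le K_N$, and $S_k=\emptyset$. It ends at $x_k$.
\item In a \emph{rebound}, $S_0,\dots,S_{k-1}$ are distinct singletons for some $0\le k\le K_N$, the set $S_k$ is disjoint from them, $2\le|S_k|\le\ell$, and $|S_{k+1}|\ge\ell^2$. It ends at $x_{k+2}$.
\item Anything else is a \emph{failure}.
\end{itemize}
To \emph{examine} a point is to read the field there and at its $N$ neighbors. We examine $x_0,x_1,\dots$ until the type is decided. This takes at most $K_N+2$ points, all within $2\ell$ of $x_0$. Call the excursion \emph{ordinary} if $\ell^2<|S_0|<N-\ell^2$. From now on $\eta=\exp(-\ln^{7/4}N)$. The following lemma is proved in Sec.~\ref{app:exc}.

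\begin{lemma}\label{lem:exc}
For one excursion in $G$ from a fixed point of the cube:
\begin{enumerate}
\item[(a)] the probability that it is not ordinary is at most $\varpi_N\ell^{O(1)}$;
\item[(b)] an absorption has probability $(\mathcal A+o(1))\varpi_N$, and a failure has probability $o(\varpi_N)$;
\item[(c)] the probability that $|G(x^j)-G(x)|\le4\eta\ell$ for some examined $x$ and some $j$ decays faster than any power of $N$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
\emph{Independent excursions.} Starting at $\sigma^{(0)}$, chain excursions together, each in its own independent copy of $G$. Stop at an absorption, at a failure, or after $M_N=\lceil\ell/\varpi_N\rceil$ excursions. Call this the \emph{ideal process}. By Lemma~\ref{lem:exc}(b), it w.h.p.\ stops at an absorption, and the number of excursions divided by $\tau_N$ converges to a standard exponential variable. By (a), w.h.p.\ only $\ell^{O(1)}$ excursions are not single steps. The number of steps therefore has the same limit law.

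We claim that w.h.p.\ points examined in different excursions are more than $\ell$ apart. Since $M_N\varpi_N^2\ell^{O(1)}\to0$, w.h.p.\ at least one of any two consecutive excursions is ordinary. Consider excursions $i<j$.

Suppose one of $i,\dots,j-1$ is ordinary. Given its size, the set it flips is uniform and independent of the other displacements. The starting points of $i$ and $j$ are then within distance $5\ell$ with probability at most $(N+1)^{5\ell}/\binom N{\ell^2}$. This remains $o(1)$ after a union bound over $M_N^3$ triples.

Otherwise $j=i+1$ and $j$ is ordinary, so $j$ examines only the endpoint of $i$. By the definition of a jump or a rebound, this endpoint is more than $\ell$ from the points examined in $i$. The claim follows.

\emph{Transfer to $\hat F$.} Consider the strategy that follows the same rules but examines each point by $N+1$ noisy queries. It makes at most $n=N^{O(1)}$ queries. Call its transcript \emph{good} if
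\begin{itemize}
\item it ends in an absorption, and all answers have modulus at most $N$;
\item queries in different excursions are at least $\ell-2$ apart;
\item any two answers that it compares differ by more than $2\eta\ell$.
\end{itemize}
W.h.p.\ all noise variables satisfy $|\zeta_j|\le\ell$, and all $M_N$ copies of $G$ are bounded by $N/2$. With Lemma~\ref{lem:exc}(c), this shows that on independent copies of $G$ the strategy w.h.p.\ reproduces the ideal process and has a good transcript.

Fix a good transcript $a$, which fixes the queries. Its density for a single field $G$ is the centered Gaussian density with covariance $\Sigma+\eta^2I$, where $\Sigma_{ij}=\kappa^{d(x_i,x_j)}$. For independent copies, $\Sigma$ is replaced by the matrix $\Sigma_0$ in which entries between different excursions are zero. Both matrices are positive semidefinite, and $\|\Sigma-\Sigma_0\|\le n\kappa^{\ell-2}$. The logarithms of the two densities thus differ by at most
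\begin{equation}\label{eq:dens}
\big(n\eta^{-2}+|a|^2\eta^{-4}\big)\,n\kappa^{\ell-2}=o(1).
\end{equation}
Hence the two transcript laws are at total variation distance $o(1)$. By Lemma~\ref{lem:lindeberg}, applied after padding the strategy to $n$ queries, we may also replace $G$ by $\hat F$.

If a transcript of $\hat F$ is good and all $|\zeta_j|\le\ell$, every comparison has the same outcome as without noise. So w.h.p.\ the strategy follows the true orbit to a true fixed point, which gives the law of $\tau$. Every point of the orbit is a query, so the second part of Lemma~\ref{lem:lindeberg} gives the distance from the patterns.
\end{proof}

\subsection{The \emph{imperfect recall} regime}\label{sec:critical}

We now start on a pattern, in the scaling of Fig.~1 of \cite{AABS}. Write $m_1^{(n)}=m(\sigma^{(n)},\xi^1)$ for the Mattis magnetization.

\begin{theorem}\label{thm:critical}
Let $\sigma^{(0)}=\xi^1$ and $P((1+\rho^2)/2)^{N-1}\to\gamma\in(0,\infty)$. Then, jointly in distribution for finitely many $n\ge1$,
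\begin{equation}\label{eq:product}
m_1^{(n)}\longrightarrow\erf\bigg(\frac{tY_0+\sqrt{(1+t^2)/\gamma}}{\sqrt2}\bigg)\prod_{k=1}^{n-1}\erf\Big(\frac{tY_k}{\sqrt2}\Big),
\end{equation}
where the $Y_k$ are independent standard normals. Moreover $\PP(\tau>u\,\tau_N)\to e^{-u}$ for $u>0$, and $m_1^{(\tau)}\to0$ in probability. For every $\eps>0$, w.h.p.\ the attractor is a fixed point at distance at least $(\delta-\eps)N$ from every pattern.
\end{theorem}

\begin{proof}
Here $\alpha=\ln(2/(1+\rho^2))$, which exceeds $\alpha_2$ because $H(\rho^2/(1+\rho^2))>\ln(1+\rho^2)$. Condition on $\xi^1$ and form $\hat F$ from the other $P-1$ patterns. The dynamics is that of $\hat F+h$, where $h(x)=\rho^{d(x,\xi^1)}/v$ and $v^2\to\gamma(1+\rho^2)/2$. A strategy can add the known function $h$ to its answers, so Lemma~\ref{lem:lindeberg} still applies.

In the ideal process, use $G+h$ for the first excursion and independent copies of $G$ afterwards. At the first step, neuron $j$ flips if and only if
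\[
Z_j(\xi^1)>tG(\xi^1)+\frac{1-\rho}{sv},\qquad\text{where}\quad\frac{1-\rho}{sv}\to\sqrt{\frac{1+t^2}\gamma}.
\]
W.h.p.\ this excursion is ordinary and its comparisons have margins above $4\eta\ell$. On a good transcript, $h=O(\rho^\ell)$ at all later queries, which adds only $o(1)$ to \eqref{eq:dens}. The preceding proof therefore shows that the true orbit and the ideal process are at total variation distance $o(1)$. It also gives the law of $\tau$ and the distance from $\xi^2,\dots,\xi^P$.

W.h.p.\ the first $n$ ideal excursions are jumps. Flipping each neuron independently with probability $\bar\Phi(z)$ multiplies the magnetization by $\erf(z/\sqrt2)$, up to an error tending to zero. This proves \eqref{eq:product}.

Finally, condition on the ideal process being absorbed in excursion $M$, and note that $M\to\infty$ in probability. The displacements of the excursions are then independent sign vectors $\epsilon^1,\dots,\epsilon^M$ with permutation invariant laws. Consequently
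\[
\EE\big[(m_1^{(\tau)})^2\bigm|M\big]\le\frac1N+\prod_{k=1}^M\big|\EE\,\epsilon^k_1\epsilon^k_2\big|.
\]
All factors other than the first and last equal $\EE\erf^2(tY_1/\sqrt2)+o(1)<1$. Thus $m_1^{(\tau)}\to0$, which also gives the distance from $\xi^1$.
\end{proof}

\begin{remark}
For $n=1$ the mean of \eqref{eq:product} is $\erf(1/\sqrt{2\gamma})$, the value predicted in \cite{AABS}. The magnetization does not concentrate there, because all neurons share the term $tY_0$. This term expresses the correlation between local fields computed in the Appendix of \cite{AABS}. For $n\ge2$ the mean is zero, however small the fixed value of $\gamma$.
\end{remark}

\section{Conclusions}

For uniform random patterns and an independent start, adding patterns first improves the convergence of the parallel dynamics and later destroys it. Two-cycles cease to attract typical orbits at $\alpha_1$. Above $\alpha_2$ the orbit is asymptotically that of a Gaussian field containing no patterns, and the limit law of its duration does not depend on the load. Since $\alpha_2$ lies strictly below the storage exponent found in \cite{AABS}, this happens well before the capacity is reached.

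We have not treated the load $\alpha=\alpha_2$, subexponential loads, or corrupted cues. Our results concern a given initial state, so they do not exclude longer cycles with small basins. Whether such cycles exist for random patterns remains open.

\section{Appendix: One update below $\alpha_2$}\label{app:step}

We prove Lemma~\ref{lem:step}. Several times we discard an event of probability at most $\eps$; rescaling $\eps$ gives the statement. Constants may depend on $\eps$, except in Step~5.

Let $n_k$ be the number of patterns of level $k$, a binomial variable with mean $\lambda_k$. By \eqref{eq:lambda}, the lowest level is bounded in probability, and so is $\sum_{k\le K}n_k$ for fixed $K$. Since $\sum_{k\ge-K}\lambda_k\rho^{2k}=O(1)$, the same holds for $\sum_\mu w_\mu^2$ and, by the last form of \eqref{eq:gain}, for $g_1$.

Let $\QQ$ be the law given all the levels. From now on we consider only patterns in $B(x)$. Under $\QQ$ the $A_\mu$ are independent uniform sets of sizes $(\delta+o(1))N$. The variable $g_i$ is affine in the $\chi^\mu_i$, with coefficient $w_\mu$ below level $\ell$ and $(1-p)w_\mu$ at level $\ell$. So the Hoeffding bound applies to $f_i=\mathbf 1_{g_i>0}$, also when one or two of the $\chi_i^\mu$ are replaced by constants. Deviations of size $N^{2/3}$ can thus be excluded w.h.p.\ in $e^{O(\ell^2)}$ sums at once.

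Let $W$ be the total weight in $B(x)$. Call $\mu$ \emph{dominant} if $\alpha<\alpha_1$ and $w_\mu>pW$.

\medskip\noindent\emph{Step 1: both decisions occur.}
We show that, outside discarded events, $q:=\QQ(g_1>0)$ lies in $[c,1-c]$, and
\begin{equation}\label{eq:both}
\QQ(g_1>0\mid\chi_1^\mu=1,\chi_1^\nu=0)\ge c,\qquad
\QQ(g_1<0\mid\chi_1^\mu=0,\chi_1^\nu=1)\ge c
\end{equation}
whenever $\mu\ne\nu$, $w_\mu\ge w_\nu$ and $\nu$ is not dominant. We force the indicators of all other patterns of level at most $K$ to equal $1$, or all to equal $0$. For fixed $K$, each choice has probability at least $c$. The bound on $q$ follows in the same way, with no pair singled out.

Suppose $b\rho\ge1$. By Chebyshev's inequality $g_1-\EE_\QQ g_1$ is bounded in probability. We may therefore assume $\sum w_\mu^2\le M^2$ and $|\EE_\QQ g_1|\le M$ for a constant $M$. The sum $\sum_{k=0}^Kn_k\rho^k$ has mean at least $K$ and variance bounded uniformly in $K$. For a large fixed $K$ we may assume it exceeds $20M/\delta$. The forced indicators then move $g_1$ from its mean by at least $9M$ in the desired direction. The pair $\mu,\nu$ moves it by at most $2M$. With probability at least $3/4$, the remaining patterns move it by at most $M$. This proves the claim in this case.

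Suppose $b\rho<1$. Now $W$ and $1/W$ are bounded in probability. Given the other counts in $B(x)$, the count $n_k$ is binomial, w.h.p.\ with mean $(1+o(1))\lambda_k$. Hence $W$ falls in a given interval shorter than $\rho^k$ with probability $O(\lambda_k^{-1/2})+o(1)$. Taking $k$ large, we may assume that $W\ge c_1$ and that $pW$ is at distance at least $c_1>0$ from every integer power of $\rho$.

The mean total weight of the levels above $K$ tends to zero as $K\to\infty$. So we may also assume that this weight $W'$ is below $c_1\min(p,\frac12-p)$. Forcing ones in the first case of \eqref{eq:both} gives $g_1\ge W-w_\nu-W'-pW>0$, because $w_\nu\le W/2$. Forcing zeros in the second gives $g_1\le w_\nu+W'-pW<0$, because $w_\nu\le pW-c_1$.

\medskip\noindent\emph{Step 2: overlaps.}
For $z\in\mathcal O$, apply the Hoeffding bound on the sets where $z$ agrees and disagrees with $x$. This gives $m(y,z)=(1-2q)m(x,z)+O(N^{-1/3})$, and hence (a).

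For a pattern $\mu$, let $f_i^+\ge f_i^-$ be the values of $f_i$ with $\chi_i^\mu$ set to $1$ and to $0$. They are independent of $A_\mu$. With $I_\mu=\EE_\QQ(f_1^+-f_1^-)\ge0$ and $\delta_\mu=|A_\mu|/N$, the same bound gives
\begin{equation}\label{eq:influence}
m(y,\xi^\mu)=(1-2q)m_*+4\delta_\mu(1-\delta_\mu)I_\mu+O(N^{-1/3}).
\end{equation}
In particular $d(y,\xi^\mu)\le N-D+N^{3/4}$.

The number $I_\mu$ is the probability that the other terms of $g_1$ sum to a value in an interval of length at most $w_\mu$. If $k_\mu>L$, this length is below $\rho^L$. Conditioning on all indicators except those of level $L$ then gives $I_\mu=O(n_L^{-1/2})$. For a large fixed $L$, we may thus assume by \eqref{eq:influence} that all patterns above level $L$ are remote from $y$. We may also assume that the number of the remaining patterns is bounded.

\medskip\noindent\emph{Step 3: ties are broken.}
Let $A$ be a uniform subset of prescribed size of a set $U$, with $|A|,|U\setminus A|\ge cN$. Let $f_i^+\ge f_i^-$, $i\in U$, be fixed bits, with $f_i^+=1$ at $cN$ or more sites and $f_i^-=0$ at $cN$ or more sites. We claim that, for any given $z\ge cN$,
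\begin{equation}\label{eq:anti}
X=\sum_{i\in A}(1-f_i^+)+\sum_{i\in U\setminus A}f_i^-
\qquad\text{satisfies}\qquad|X-z|>J\quad\text{w.h.p.}
\end{equation}
Only sites with $f_i^+=f_i^-$ contribute to $X$, so the claim is clear if there are fewer than $cN/2$ of them. Otherwise one of the classes $\{f^+=f^-=0\}$ and $\{f^+=f^-=1\}$ has at least $cN/4$ sites, and its complement has at least $cN$. Form $\lfloor cN/4\rfloor$ disjoint pairs, each with one site in the class and one outside it.

By Chebyshev's inequality, w.h.p.\ a positive fraction of the pairs meet $A$ exactly once. Condition on which pairs do so, and on the rest of $A$. The choices within these pairs are independent and fair. Each changes $X=\text{const}+\sum_{i\in A}(1-f_i^+-f_i^-)$ by at least one. The Littlewood--Offord bound proves \eqref{eq:anti}, since $J=o(\sqrt N)$.

We apply this twice to the patterns of level at most $L$. Each time we condition on the other patterns, and Step~1 with the Hoeffding bound supplies the hypotheses.

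First take $U=\{1,\dots,N\}$, $A=A_\mu$, and $f^\pm$ as in Step~2. Then $X=d(y,\xi^\mu)$, so w.h.p.\ $|d(y,\xi^\mu)-D|>J$.

Next take a pair as in \eqref{eq:both}. Condition also on $A_\mu\cap A_\nu$ and $U=A_\mu\triangle A_\nu$, and let $A=A_\mu\setminus A_\nu$. Let $f_i^+$ and $f_i^-$ be the decisions for $(\chi_i^\mu,\chi_i^\nu)=(1,0)$ and $(0,1)$. Then $d(y,\xi^\mu)-d(y,\xi^\nu)=2X-|U|$, so w.h.p.\ the two distances differ by more than $J$.

\medskip\noindent\emph{Step 4: the alternatives.}
Two dominant patterns have equal weights, since $w_\nu\le\rho w_\mu$ implies $w_\nu\le p(w_\mu+w_\nu)$. So the dominant patterns, if there are any, are exactly those nearest to $x$, and there are fewer than $1/p$ of them. If $\mu$ is dominant, then $g_i\ge w_\mu-pW>0$ on $A_\mu$. Thus $d(y,\xi^\mu)=d(x,y)-|A_\mu|$ is the same for all dominant $\mu$.

If there is no escape, let $\mu$ minimize $d(y,\xi^\mu)$. Take $\cK$ to be the set of dominant patterns if $\mu$ is dominant, and $\cK=\{\mu\}$ otherwise. Steps~2 and~3 give (b).

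If $|\cK|\ge2$, then $\cK$ is the set of dominant patterns, which is determined by the levels, and $\alpha<\alpha_1$. The indicators of $A_\cap$ and $A_\cup$ are nondecreasing in the $\chi_i^\mu$ and do not involve the other patterns. Their means are $\delta^{|\cK|}+o(1)$ and $1-(1-\delta)^{|\cK|}+o(1)$. The argument of Step~2 gives $y_1\ne y_2$ and the overlap bounds in (c). Also, for $\mu\in\cK$,
\[
d(y_1,\xi^\mu)=|A_\mu|-|A_\cap|\le D-J,\qquad d(y_2,\xi^\mu)=|A_\cup|-|A_\mu|\le d'.
\]

\medskip\noindent\emph{Step 5: captures have positive probability.}
We return to the unconditioned law. Consider the event that one pattern $\mu$ has level $-K$, all others have higher levels, and their contribution to $g_i$ has modulus below $p\rho^{-K}$ at all but $\delta N/2$ sites. For a large fixed $K$, the conditions on the other $P-1$ patterns hold with probability at least $\frac12$, by boundedness in probability and Markov's inequality. Summing over $\mu$, the event has probability at least $\lambda_{-K}/2$. On it $d(y,\xi^\mu)\le\delta N/2$, so there is no escape. The pattern nearest to $x$ is unique, so $|\cK|=1$.

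If $b\rho<1$, consider instead the event that two patterns have level $-K$ and the others have total weight below $\min(2p,1-2p)\rho^{-K}$. For a large fixed $K$, its probability is at least $\lambda_{-K}^2/5$. Both patterns are then dominant, and exactly the union of their disagreement sets is flipped. W.h.p.\ their distance from $y$ is $(\delta(1-\delta)+o(1))N<D-J$. Every other pattern has $I_\mu=0$ and is remote by \eqref{eq:influence}. Hence $|\cK|=2$. Since $\lambda_{-K}$ is bounded below, the lemma follows.\qed

\section{Appendix: One excursion in the Gaussian field}\label{app:exc}

We prove Lemma~\ref{lem:exc}. Write $Y=G(x_0)$ and $\Lambda=\Lambda(x_0)$. By \eqref{eq:psi},
\begin{equation}\label{eq:rv}
\PP(\Lambda\le\lambda)/\varpi_N\to\lambda^\theta\quad\text{for fixed }\lambda>0,\qquad
\PP(\Lambda\le\lambda)=O(\lambda^\theta\varpi_N)\quad\text{uniformly for }\lambda\ge1.
\end{equation}
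A binomial variable with mean at least $4r$ is at most $r$ with probability at most $e^{-r}$. Taking $r=\ell^2$ and using the symmetry $G\to-G$ proves (a). Likewise, the events $\{\Lambda<1/\ell\}$ and $\{\Lambda>4\ell,\ |S_0|\le\ell\}$ have probability $o(\varpi_N)$. For (b) we may thus condition on $\Lambda=\lambda\in[1/\ell,4\ell]$, in which case $tY\sim\sqrt{2\ln N}$.

\medskip\noindent\emph{Step 1: successive single flips.}
We first ignore neurons that have already flipped. Let $I_k$ be the set of neurons flipped before time $k$, and put $\tilde S_k=S(x_k)\setminus I_k$. This \emph{modified orbit} moves to $x_{k+1}=x_k^j$ as long as $\tilde S_k$ is a singleton $\{j\}$, and stops otherwise.

Fix any sequence of distinct flipped neurons. By \eqref{eq:cov}, the variables $Z_j(x_r)$ with $j\notin I_r$ are independent of $Y$ and independent for different $j$, and $\EE Z_j(x_r)Z_j(x_{r'})=\kappa^{|r-r'|}$. We may therefore generate the modified orbit from an array $(\zeta_{j,r})$ of independent Gaussian rows with this covariance. We set $\tilde S_r=\{j\notin I_r:\zeta_{j,r}>tG(x_r)\}$ and, when $\tilde S_r=\{j\}$,
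\begin{equation}\label{eq:rec}
tG(x_{r+1})=\kappa\,tG(x_r)+(1-\kappa)\zeta_{j,r}.
\end{equation}

Define $u_N$ by $N\bar\Phi(u_N)=1$. Two given entries of a row both exceed $u_N-1$ with probability $o(1/N)$, because their sum has variance at most $2(1+\kappa)<4$. This is the asymptotic independence of Gaussian extremes \cite{Sibuya}. It follows that, for boundedly many $r$, the point sets $\{N\bar\Phi(\zeta_{j,r})\}_{j\le N}$ converge to independent Poisson processes of unit rate. W.h.p.\ their points in a bounded interval come from different rows.

Combine this with \eqref{eq:rec} and $N\bar\Phi(u_N+z/u_N)\to e^{-z}$. Locally uniformly in $\lambda\in(0,\infty)$, the sequence $(\Lambda(x_r),|\tilde S_r|)$ converges to the following chain. In state $\lambda$, draw a Poisson variable of mean $\lambda$. If it equals one, move to $\lambda^\kappa(U\lambda)^{1-\kappa}=\lambda U^{1-\kappa}$, with $U$ uniform on $(0,1)$. Otherwise stop.

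Each move has probability at most $1/e$. So the length of the modified orbit and the size of its last set are bounded in probability. The probability $\phi(\lambda)$ that the chain stops with a draw of zero satisfies
\begin{equation}\label{eq:phi}
\phi(\lambda)=e^{-\lambda}+\lambda e^{-\lambda}\int_0^1\phi(\lambda u^{1-\kappa})\,du.
\end{equation}

\medskip\noindent\emph{Step 2: no neuron flips back, and multiple flips overshoot.}
Let $\beta=(1-\kappa)^2$ and fix $k\ge0$. Call time $k$ \emph{bad} if the modified orbit reaches $x_k$ and one of the following holds:
\begin{itemize}
\item $S(x_k)$ meets $I_k$;
\item $|\tilde S_k|\ge2$ and $G(x_k^{\tilde S_k})>(1-\beta/2)Y$.
\end{itemize}
We show that this has conditional probability at most $\lambda^kN^{-c}$.

Fix the flipped neurons $i_1,\dots,i_k$, which can be done in at most $N^k$ ways. Let $\mathcal B$ be generated by $Y$ and the $N$ independent variables $Z_{i_r}(x_{r-1})$, $r\le k$, and $Z_j(x_k)$, $j\notin I_k$. Equivalently, it is generated by $G$ at $x_0,\dots,x_k$ and at $x_k^j$, $j\notin I_k$. Thus it determines $\tilde S_k$.

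The orbit can follow this path only if $G$ increases along it. That forces the first $k$ variables to exceed $tY$, so it has probability at most $(\lambda/N)^k$. The probability that, in addition, one of the $N$ variables exceeds $(1+\beta/4)tY$ is at most $(\lambda/N)^kN^{-c}$. If none does, then $Y\le G(x_r)\le(1+\beta/4)Y$ for $r\le k$.

By \eqref{eq:cov}, for $1\le r<k$ and for $S$ disjoint from $I_k$,
\begin{align*}
\EE[G(x_k^{i_r})\mid\mathcal B]&=\kappa G(x_k)+\kappa^{k-r}\big(G(x_{r-1})-\kappa G(x_r)\big),\\
\EE[G(x_k^S)\mid\mathcal B]&=\kappa^{|S|}G(x_k)+s\kappa^{|S|-1}\sum_{j\in S}Z_j(x_k).
\end{align*}
We have $\kappa+\kappa(1-\kappa)=1-\beta$, and $\kappa^n+n\kappa^{n-1}(1-\kappa)\le1-\beta$ for $n\ge2$. So on the event just described, with $|S|\ge2$, both means are at most $(1-\beta)(1+\beta/4)Y\le(1-3\beta/4)Y$. The conditional variances are at most one. Each of these values therefore exceeds $(1-\beta/2)Y$ with conditional probability at most $\bar\Phi(\beta Y/4)\le N^{-c}$. Neuron $i_k$ cannot flip back, since $G(x_{k-1})<G(x_k)$. Summing over the paths proves the bound.

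If $G(z)\le(1-\beta/2)Y$, then $\Lambda(z)\ge N^{\beta/2}$. Without any conditioning, the probability that some $z$ within $2\ell$ of $x_0$ has $\Lambda(z)\ge N^{\beta/2}$ and $|S(z)|<\ell^2$ is at most $(N+1)^{2\ell}\exp(-N^{\beta/2}/4)=o(\varpi_N)$. Discard this event.

Suppose now that the modified orbit stops at a time $k\le K_N$ with $|\tilde S_k|\le\ell$, and that no time up to $k$ is bad. Then it agrees with the true orbit. The excursion is an absorption if $\tilde S_k=\emptyset$, and a rebound otherwise.

\medskip\noindent\emph{Step 3: the constant.}
By Step~2 with $k=0$ and \eqref{eq:rv}, failures with $|S_0|\ge2$ have probability $O(N^{-c}\ell^\theta\varpi_N)+o(\varpi_N)=o(\varpi_N)$.

Given $\Lambda=\lambda$, the event $|S_0|\le1$ has probability at most $(1+\lambda)e^{-\lambda/2}$. By \eqref{eq:rv}, values of $\lambda$ outside a large compact subset of $(0,\infty)$ contribute an arbitrarily small multiple of $\varpi_N$ to it. On the compact set, Steps~1 and~2 apply. Hence failures have total probability $o(\varpi_N)$, and
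\[
\PP(\text{absorption})/\varpi_N\to\theta\int_0^\infty\lambda^{\theta-1}\phi(\lambda)\,d\lambda.
\]
To evaluate this, note that $\omega=1/(1-\kappa)$ and put $\Psi(\lambda)=\omega\int_0^\lambda z^{\omega-1}\phi(z)\,dz$. Equation \eqref{eq:phi} becomes $\phi=e^{-\lambda}(1+\lambda^{1-\omega}\Psi)$. Thus $\Psi'=\omega e^{-\lambda}(\lambda^{\omega-1}+\Psi)$ with $\Psi(0)=0$, whose solution is
\[
\Psi(\lambda)=\omega\int_0^\lambda z^{\omega-1}\exp\big[-z+\omega(e^{-z}-e^{-\lambda})\big]\,dz.
\]
Since $\theta-\omega=\omega-1$, the limit equals the constant $\mathcal A$ in \eqref{eq:A}. This proves (b).

\medskip\noindent\emph{Step 4: margins.}
We no longer condition on $Y$. At most $(N+1)^{K_N}$ points lie within distance $K_N$ of $x_0$. At each of them, $G(x^j)-G(x)$ is Gaussian with variance $2(1-\kappa)$.

Any other examined point has the form $z=x_k^{\tilde S_k}$ with $|\tilde S_k|\ge2$, for one of at most $(N+1)^{K_N}$ paths. Fix the path, condition on its $\mathcal B$, and choose distinct $i,i'\in\tilde S_k$. The variable
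\[
\Xi=\big(G(z)-\kappa G(z^i)-\kappa G(z^{i'})+\kappa^2G(z^{\{i,i'\}})\big)/s^2
\]
is standard normal. Its covariance with $G(z')$ is $s^2\kappa^{d(z,z')}$ if $z'$ agrees with $z$ at both $i$ and $i'$, and zero otherwise. So $\Xi$ is independent of $\mathcal B$, and its covariance with $G(z)-G(z^j)$ is at least $s^2(1-\kappa)$ for every $j$. The conditional standard deviation of that difference is therefore at least $s^2(1-\kappa)$.

A union bound now bounds the probability in (c) by
\[
O\big((N+1)^{K_N+1}\eta\ell\big)=\exp\big(-\ln^{7/4}N+O(\ln^{3/2}N)\big),
\]
which completes the proof.\qed

\end{document}
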